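# MATCH EQUITY IN BACKGAMMON-LIKE STOCHASTIC GAMES: LIMIT LAWS AND A PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tournament backgammon is played to a target score, so optimal cube decisions change from game to game. We find the limit law for the probability of winning a long match in the Brownian model of Keeler and Spencer, for every raising cube, with gammons independent of the play and no Crawford rule. With the ordinary cube, equal players and no gammons, a player who needs $a$ points against $b$ wins with probability $\Phi\big((b-a)/\sqrt{45(a+b)/17}\big)+o(1)$. Larger cubes produce a phase transition. Beyond it the square-root law fails, and non-Gaussian limits exist along geometric sequences of match lengths. We also treat symmetric finite games whose money values converge as the number of doubles grows. There the exponent of a decisive lead is determined by how fast the advantage of the last double decays.

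## CONTENTS

1. Introduction
2. From single games to long matches
3. Matches of Brownian games
4. Matches of finite games
5. Concluding remarks; limitations and future work

Appendix A. Proofs of auxiliary results

## 1. INTRODUCTION

### 1.1. Background on match play

A backgammon player with access to the doubling cube may propose to double the stake. The opponent either folds and pays the current stake, or accepts and gains the sole right to propose next. Keeler and Spencer [KS] modeled the game by a Brownian motion and showed that a player who maximizes expected payoff should double at winning probability $4/5$. Later work added jumps and gammons, which are wins worth a multiple of the stake [ZK, Ja, Hi]. Ju et al. [JLM+] found the thresholds for general cubes with $k$ doubles remaining. Their formulas show that having the last double is an advantage which decays geometrically in $k$.

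These results concern play for money, and [JLM+] lists tournament objectives among the things they leave out. In a *match*, games are repeated until one player reaches a target score. Cube decisions then depend on the *match equity*, the probability of winning the match from a given score. Tables of it have been computed numerically since Zadeh [Zad]. Players also use heuristic square-root laws, notably in rating formulas. Without a cube the problem is classical (see [VW]), but we know of no published limit theorem with a cube.

The ordinary central limit theorem does not give the answer. If each game scores $w$, it suggests the variance $\mathbb Ew^2/\mathbb E|w|$ per point played. In the model of [KS], however, a doubled player is exactly indifferent between accepting and folding. The ratio is $1$ if players always fold and $\infty$ if they always accept. We show that the correct constant is $45/17$, and that the advantage of the last double decides whether a square-root law holds at all.

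### 1.2. Matches of stochastic games

**1.2.1. The games.** We use the raising $(x,y)$-cube of [JLM+], where $0<x<y$ and $y>1$. Accepting multiplies the stake by $y$, and folding costs $x$ times the stake. The ordinary cube is $(1,2)$. The stake starts at $1$, either player may propose first, and proposals then alternate without limit. If nobody folds, Player A receives the stake times a nonzero *base score*. We write $w$ for Player A's payoff, and consider two kinds of game.

In the *Brownian game*, the state is a driftless Brownian motion on $[0,1]$, started at $1/2+\epsilon$ and stopped at the endpoints. Proposals are allowed at all states, including the endpoints. The base score is $G$ at $1$ and $-G$ at $0$. Here $G\ge1$ takes finitely many values and is drawn independently after all cube decisions. It models gammons, as in [Ja], while $\epsilon$ models an edge in skill. The game is *fair* if $\epsilon=0$.

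A *finite game* has perfect information and finitely many positions. At each nonterminal position, either chance or one player selects the next position. Some positions give one player an opportunity to propose, once per visit. Play must end with probability one whatever the players do. The game is *fair* if it has a symmetry that fixes the opening position, exchanges the players and negates the scores. Backgammon is a fair finite game, by McMullen's theorem that it ends with probability one under any legal play [Zar].

**1.2.2. Match equity.** Call $U:\mathbb R\to\mathbb R$ *admissible* if it is bounded and equals constants $U(\infty)\ge U(-\infty)$ for large positive and large negative arguments. Let $\operatorname{Val}(U)$ be the value of one game in which Player A maximizes $\mathbb EU(w)$ and Player B minimizes it. The cube is irrelevant at large stakes, so this value exists by backward induction on the stake.

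The winner of each game scores $|w|$ points. Suppose Players A and B still need $a$ and $b$ points, and put
$$D=b-a,\qquad T=a+b.$$
Let $M(D,T)$ be Player A's probability of winning the match under optimal play. For $|D|\ge T$ we set $M=1$, $1/2$ or $0$ according as $D$ is positive, zero or negative. For $|D|<T$,
$$M(D,T)=\operatorname{Val}\big(w\mapsto M(D+w,\,T-|w|)\big).\tag{1.1}$$
By induction, $M$ is nondecreasing in $D$. In a fair game, $M(-D,T)=1-M(D,T)$.

A fair game has *lead exponent* $\chi$ if, as $T\to\infty$, the equity $M(-T^\beta,T)$ tends to $0$ for $\beta>\chi$ and stays bounded away from $0$ for $\beta<\chi$.

**1.2.3. The advantage of the last double.** For $k\ge1$, the *$k$-capped game* forbids Player B to propose at stakes $y^k$ or more. Write $\operatorname{Val}_k(U)$ for its value. This is defined for every $U$, and $\operatorname{Val}\le\operatorname{Val}_k$. We measure the advantage of the last double by $g_k:=\operatorname{Val}_k(w)$. In a fair game $g_k\ge0$, since capping both players gives value $0$.

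### 1.3. Main results

Let $\Phi$ be the standard normal distribution function. We begin with the classical game.

**Theorem 1.1.** *Consider the Brownian game with the ordinary cube and $G=1$. For each fixed $K$, uniformly in $D$ and in $|\epsilon|\le K/\sqrt T$,*
$$M(D,T)=\Phi\left(\frac{D+\frac{30}{17}\epsilon T}{\sqrt{45T/17}}\right)+o(1)\qquad(T\to\infty).$$

In this range of $\epsilon$, Player A wins an $N$-point match with probability about $\Phi(\epsilon\sqrt{40N/17})$. Without the cube the probability is about $\Phi(\epsilon\sqrt{8N})$. So a match with the cube must be $17/5$ times as long to reward a small edge equally.

In Section 3 we treat every raising cube. Put $m=\mathbb EG$ and
$$r=\frac{ym-x}{y(m+x)},\qquad \mu=\frac{2x(1+r)}{1-r},\qquad \beta_n=y^n\big((1-r)\mathbb EG^n+rx^n\big)-x^n,$$
$$\Lambda_1=x+\frac{2\beta_1}{(y+1)(1-r)},\qquad \Lambda_2=x^2+\frac{2\beta_2}{(y+1)(1-ry)}\quad(\text{for }ry<1).$$
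We have $0<r<1$, and for $G=1$ this is the rate of convergence in [JLM+, Theorem 1.4]. The variable equal to $xy$ with probability $r$ and to $-yG$ otherwise has mean $-x$, so $\beta_1,\beta_2>0$ by Jensen's inequality. The three cases below are $ry<1$, $ry=1$ and $ry>1$.

**Theorem 1.2.** *In the Brownian game the following hold as $T\to\infty$.*

1. *If $(y-1)m<2x$, then for each fixed $K$, uniformly in $D$ and in $|\epsilon|\le K/\sqrt T$,*
$$M(D,T)=\Phi\left(\frac{D+\mu\epsilon T/\Lambda_1}{\sqrt{\Lambda_2T/\Lambda_1}}\right)+o(1).$$
2. *If $(y-1)m=2x$ and $\epsilon=0$, then uniformly in $D$,*
$$M(D,T)=\Phi\left(\frac{D}{\sigma\sqrt{T\log T}}\right)+o(1),\qquad \sigma^2=\frac{\beta_2}{(y+1)\Lambda_1\log y}.$$
3. *If $(y-1)m>2x$ and $\epsilon=0$, put $\alpha=1+\log_y(1/r)\in(1,2)$. The lead exponent is $1/\alpha$. For each $\tau>0$, along $T=\tau y^{\alpha n}$, the functions $z\mapsto M(zT^{1/\alpha},T)$ converge weakly to a distribution function $\Psi_\tau$. It satisfies*
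$$-\log\Psi_\tau(-z)\asymp z^{\alpha/(\alpha-1)}\qquad(z\to\infty).$$

For $x=G=1$ the tripling cube is critical, with $\sigma^2=4/(5\log3)$. The scale in (3) is the one familiar from heavy-tailed sums. Yet the tails of $\Psi_\tau$ are *lighter* than Gaussian, because the leader can refuse to escalate.

In Section 4 we show that the same transition governs games with jumps and checker play. Call a finite game *settled* if, from each position arising just after an acceptance, the money value with $n$ proposals remaining converges as $n\to\infty$.

**Theorem 1.3.** *Consider a fair, settled finite game.*

1. *The limit $\rho=\lim g_k^{1/k}$ exists and is less than $1$. The lead exponent is $1/\alpha$, where*
$$\alpha=\min\{2,\ 1+\log_y(1/\rho)\}$$
*and $\alpha=2$ if $\rho=0$.*
2. *Suppose that at every such position the money values converge at rate $O(\rho_1^n)$ for some $\rho_1<1/y$. Then there is $\sigma>0$ with $M(D,T)=\Phi\big(D/(\sigma\sqrt T)\big)+o(1)$, uniformly in $D$.*

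The ordinary cube already produces anomalous exponents. In the *sudden-death game*, a fair coin decides who starts and the players alternate turns. On each turn the player may propose, if entitled to, and then wins the stake at once with probability $q$.

**Theorem 1.4.** *Consider the sudden-death game with the ordinary cube. If $1/2<q<3/4$, the lead exponent is $1/\log_2\frac1{1-q}$. If $0<q<1/2$, there is $c>0$ with $M(-cT,T)\ge c$ for all large $T$. In particular, every lead exponent in $(1/2,1]$ occurs.*

We borrow two techniques from viscosity solutions: comparison with smooth functions and doubling of variables [CL, BS]. Peng [Pe] used a related PDE approach to nonlinear central limit theorems. The difficulty here is that the players control the size of the steps, and that size is unbounded.

## 2. FROM SINGLE GAMES TO LONG MATCHES

This section applies to both kinds of game. Both $\operatorname{Val}$ and $\operatorname{Val}_k$ are monotone, and they commute with adding constants and multiplying by positive constants.

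Consider $x$ together with the absolute values of the base scores. Let $\omega_0$ be the smallest of these numbers, and let $\Omega$ be $y^2$ times the largest. All payoffs at stakes up to $y^{k+2}$ lie in
$$I_k=\{w:\omega_0\le|w|\le\Omega y^k\}.$$
In particular, $\operatorname{Val}_k(U)$ depends only on $U$ restricted to $I_k$.

### 2.1. A Gaussian criterion

**Proposition 2.1.** *Let $N\to\infty$, with $\ell=o(N)$ and $y^k=o(\ell)$. The edge $\epsilon$ may depend on $N$. Let $\sigma>0$ and $\nu\in\mathbb R$. Suppose that for all fixed $c_1\ne0$ and $c_2>\sigma^2c_1+\nu$,*
$$\operatorname{Val}_k\big(w+c_1w^2/\ell-c_2\ell|w|/N\big)\le0\quad\text{for large }N.\tag{2.1}$$
*Then $M(D,N)\le\Phi\big((D/\ell+\nu)/\sigma\big)+o(1)$, uniformly in $D$.*

*Proof.* Fix $\delta>0$ so small that $\Phi\big(1/(\sigma\sqrt\delta)\big)>1-\delta$. Let
$$F(\xi,\tau)=\Phi\left(\frac{\xi+(\nu+\delta)\tau+\delta}{\sigma\sqrt{\tau+\delta^3}}\right)+\delta e^{\xi+(\sigma^2/2+\nu+\delta)\tau}.$$
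Then $F_\tau=\frac{\sigma^2}2F_{\xi\xi}+(\nu+\delta)F_\xi$. On $\mathbb R\times[-\delta^3/2,1]$ we have $F_\xi\asymp e^\xi$, and all derivatives of orders one to three are $O(e^\xi)$. Hence $c=F_{\xi\xi}/(2F_\xi)$ is bounded. By Taylor's theorem, uniformly for $\xi\in\mathbb R$, $\tau\in[0,1]$ and $w\in I_k$,
$$F\Big(\xi+\frac w\ell,\tau-\frac{|w|}N\Big)=F+\frac{F_\xi}\ell\Big[w+(c+o(1))\frac{w^2}\ell-(\sigma^2c+\nu+\delta+o(1))\frac{\ell|w|}N\Big].$$
Choose $c_1\neq0$ slightly above $c$ from a fixed finite grid, and set $c_2=\sigma^2c_1+\nu+\delta/2$. For large $N$ the bracket is at most the function in (2.1). So $\operatorname{Val}_k$ of the left side is at most $F(\xi,\tau)$.

Next we check that $M\le F$ at each finished score $(\ell\xi',N\tau')$ reached by a step in $I_k$. This is clear if Player B has won. If Player A has won, then $\xi'>0$ and $|\tau'|\le\xi'\ell/N$. For large $\xi'$ the exponential term exceeds $1$. For bounded $\xi'$ we have $\tau'\to0$, so $F>1$ by the choice of $\delta$.

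Each game lowers $T$ by at least $\omega_0$. Induction in (1.1) therefore gives $M(D,N)\le F(D/\ell,1)$. As $\delta\to0$, $F(\xi,1)\to\Phi((\xi+\nu)/\sigma)$ uniformly on each half-line $\xi\le K$. For larger $\xi$ use $M\le1$. $\square$

Exchanging the players gives the matching lower bound in all our applications.

### 2.2. Tail bounds for every fair game

Fix $0<\theta\le1/(6\Omega)$ and let
$$u_{k,c}(w)=w+\theta y^{-k}w^2-c|w|.$$
The value $\operatorname{Val}_k(u_{k,c})$ is continuous in $c$ and decreases at rate at least $\omega_0$. Let $\pi_k$ be its unique zero. In a fair game $g_k\ge0$, so
$$\theta\omega_0y^{-k}\le\pi_k\le\operatorname{Val}_k(u_{k,0})/\omega_0.\tag{2.2}$$

**Proposition 2.2.** *For every fair game there are constants $\theta_1,K$ such that, for all $k\ge1$ and $-T<D\le0$,*
$$\frac{e^{\gamma_1D}-e^{-\gamma_1T\min(\pi_k,1/2)}}{2K}\le M(D,T)\le e^{\gamma_0(D+\pi_kT)},$$
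*where $\gamma_0=\theta y^{-k}/4$ and $\gamma_1=\theta_1y^{-k}$.*

The lower bound requires the trailing player to benefit from a cap that the opponent need not obey. The next lemma, proved in Appendix A, supplies this.

**Lemma 2.3.** *For every fair game there are $\theta_1,K\ge1$ with the following property. For all $k\geq1$, with $c=\min(\pi_k,1/2)$, Player A can secure an expectation of at least $1$ for*
$$V(w)=\min\{e^{\gamma_1(w-c|w|)},K\}$$
*in the uncapped game.*

*Proof of Proposition 2.2.* The upper bound is trivial if $\pi_k>1$. Otherwise it holds at finished scores. The inequality $e^t\le1+t+t^2$ for $t\le1$ gives
$$e^{\gamma_0(w-\pi_k|w|)}\le1+\gamma_0u_{k,\pi_k}(w)\quad\text{on }I_k.$$
The right side has $\operatorname{Val}_k$ equal to $1$, so induction in (1.1) proves the upper bound for all $|D|<T$.

For the lower bound, fix $T_0$. For $T\le T_0$ put
$$z=e^{\gamma_1(D+c(T-T_0))},\qquad F=\frac{\min(z,K)-e^{-\gamma_1cT_0}}{2K}.$$
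We show $M\ge F$ by induction. If $D\ge0$, then $M\ge1/2\ge F$. If Player B has won, then $D+cT\le0$, so $F\le0$. Otherwise $z\le1$, and after one game the new value of $\min(z,K)$ is at least $zV(w)$. Lemma 2.3 completes the induction. Now take $T=T_0$. $\square$

**Corollary 2.4.** *Consider a fair game and $1<\alpha\le2$. If $\pi_k=y^{-(\alpha-1)k+o(k)}$, the lead exponent is $1/\alpha$. If moreover $\pi_k\asymp y^{-(\alpha-1)k}$, there are $c,C>0$ with*
$$c\,e^{-Cz^{\alpha/(\alpha-1)}}\le M(-zT^{1/\alpha},T)\le e^{-cz^{\alpha/(\alpha-1)}}.\tag{2.3}$$
*The upper bound holds for all $z,T>0$. The lower bound holds for each $z\ge1$ once $T$ is large.*

*Proof.* Apply Proposition 2.2 with $D=-T^\beta$. If $\beta>1/\alpha$, take $y^k\asymp T^{\beta'}$ with $1/\alpha<\beta'<\beta$. Then $T\pi_k=o(y^k)$ and the upper bound tends to $0$. If $0<\beta<1/\alpha$, take $y^k\asymp T^\beta$. Then $\gamma_1T\min(\pi_k,1/2)\to\infty$ while $\gamma_1|D|$ stays bounded.

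For (2.3) we may assume $|D|=zT^{1/\alpha}<T$. Take $y^k\asymp(T/|D|)^{1/(\alpha-1)}$, so that $|D|y^{-k}\asymp z^{\alpha/(\alpha-1)}$. Choose the implied constants to make $T\pi_k\le|D|/2$ for the upper bound, and $T\pi_k\ge2|D|$ for the lower bound. $\square$

## 3. MATCHES OF BROWNIAN GAMES

### 3.1. Thresholds for a nearly linear utility

Define
$$d_0=\frac{m+x}{2m},\qquad d_n=1-rd_{n-1},\qquad d_\infty=\frac1{1+r}.$$
For $G=1$ and $n\ge1$ these are the money thresholds of [JLM+]. We have $d_1=\frac12+\frac x{2ym}$ and $\frac12<d_1<d_\infty<d_2<d_0$.

For a utility $U$, let $E_j^\pm=\mathbb EU(\pm y^jG)$. Let $A_j(p)$ and $B_j(p)$ be the values at state $p$ and stake $y^j$ when Player A, respectively Player B, owns the cube. Put
$$r_j^A=\frac{E_{j+1}^+-U(xy^j)}{E_{j+1}^+-U(-xy^{j+1})},\qquad r_j^B=\frac{U(-xy^j)-E_{j+1}^-}{U(xy^{j+1})-E_{j+1}^-}.$$
The following principle of indifference is proved in Appendix A.

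**Lemma 3.1.** *Suppose $|U(w)-w|\le\zeta|w|$ on $I_k$, where $\zeta$ and $|\epsilon|$ are below a small constant independent of $k$. Consider the $k$-capped game, or the uncapped game with $U$ admissible. There are numbers $d_j^A,d_j^B\in[d_1-O(\zeta),\,d_0+O(\zeta)]$, for $0\le j\le k$, such that*
$$\begin{aligned}A_j(p)&=E_j^-+\big(U(xy^j)-E_j^-\big)\,p/d_j^A&&\text{for }p\le d_j^A,\\ B_j(p)&=E_j^+-\big(E_j^+-U(-xy^j)\big)(1-p)/d_j^B&&\text{for }1-p\le d_j^B.\end{aligned}\tag{3.1}$$
*For $j<k$,*
$$d_j^A=1-r_j^Ad_{j+1}^B,\qquad d_j^B=1-r_j^Bd_{j+1}^A.\tag{3.2}$$
*With $\Delta_j=d_j^A-d_j^B$, the value of the game is*
$$\frac{U(x)+U(-x)}2+\big(U(x)-U(-x)\big)\frac{\epsilon-\Delta_0/2}{d_0^A+d_0^B-1}.\tag{3.3}$$
*In the capped game, $\Delta_k=d_1-d_0+O(\zeta)$.*

We now expand this value. Let $S_k=\sum_{j<k}(ry)^j$. The growth of this sum separates the three cases of Theorem 1.2.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $U(w)=w+c_1w^2-c_2|w|$ on $I_k$, with $\zeta:=|c_1|y^k+k|c_2|$ small. The value of the game is*
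$$\mu\Big(\epsilon-\frac{r^k\Delta_k}2\Big)+c_1\Big(x^2+\frac{2\beta_2S_k}{y+1}\Big)-c_2\Lambda_1+O\Big((\zeta+r^k)\big(r^k+|\epsilon|+|c_1|S_k+|c_2|\big)\Big).\tag{3.4}$$

*Proof.* Put $\zeta_j=|c_1|y^j+|c_2|$, so that $\sum_{j\le k}\zeta_j=O(\zeta)$. Since $U(w)-w$ is even, expanding the two ratios gives
$$r_j^A=r+\eta_j+O(\zeta_j^2),\qquad r_j^B=r-\eta_j+O(\zeta_j^2),\qquad \eta_j=\frac{c_1\beta_2y^j-c_2\beta_1}{y(m+x)}.$$
By (3.2), both $d_j^A$ and $d_j^B$ equal $d_\infty+O(\zeta+r^{k-j})$. Subtracting the equations in (3.2) gives
$$\Delta_j=\frac{r_j^A+r_j^B}2\,\Delta_{j+1}-(r_j^A-r_j^B)\frac{d_{j+1}^A+d_{j+1}^B}2.$$
The product of the first $j$ coefficients $(r_i^A+r_i^B)/2$ is $r^j(1+O(\zeta))$. Iterating, and using $\sum_j r^j\zeta_jr^{k-j}=O(\zeta r^k)$, we obtain
$$\Delta_0=r^k\Delta_k-2d_\infty\sum_{j<k}r^j\eta_j+O\big(\zeta(r^k+|c_1|S_k+|c_2|)\big).$$
Substitute this in (3.3). The identities $2x/(2d_\infty-1)=\mu$ and $\mu d_\infty/(y(m+x))=2/(y+1)$ give (3.4). $\square$

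### 3.2. The Gaussian cases

*Proof of Theorem 1.2(1) and (2).* Suppose $ry<1$. It suffices to treat sequences with $\epsilon\sqrt N\to\epsilon_*$. Take $\ell=\sqrt N$. Since $r<1/y$, we can choose $k$ with $y^k=o(\sqrt N)$ and $r^k=o(1/\sqrt N)$. By (3.4), the value in (2.1) is
$$\big(\mu\epsilon_*+c_1\Lambda_2-c_2\Lambda_1+o(1)\big)/\sqrt N.$$
So Proposition 2.1 applies with $\sigma^2=\Lambda_2/\Lambda_1$ and $\nu=\mu\epsilon_*/\Lambda_1$.

Suppose $ry=1$ and $\epsilon=0$. Take $\ell=\sqrt{N\log N}$ and $y^k\asymp\sqrt N$. Then $r^k=o(\ell/N)$ and $S_k=k\sim\log N/(2\log y)$. The value in (2.1) is
$$\frac\ell N\left(\frac{c_1\beta_2}{(y+1)\log y}-c_2\Lambda_1+o(1)\right),$$
and Proposition 2.1 applies with the stated $\sigma$ and $\nu=0$. In both cases, exchanging the players gives the lower bound. $\square$

*Proof of Theorem 1.1.* Here $r=1/4$, $\beta_1=1$ and $\beta_2=3$. Thus $\Lambda_1=17/9$, $\Lambda_2=5$ and $\mu=10/3$. $\square$

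### 3.3. The non-Gaussian case

*Proof of Theorem 1.2(3).* Now $S_k\asymp(ry)^k$, so for small $c\ge0$ formula (3.4) gives
$$\operatorname{Val}_k(u_{k,c})=\tfrac12\mu(d_0-d_1)r^k-c\Lambda_1+O\big((\theta+kc+r^k)(r^k+c)\big),$$
provided $\theta+kc$ is small. With $\theta$ fixed and small, it follows that $\pi_k\asymp r^k=y^{-(\alpha-1)k}$. Corollary 2.4 gives the lead exponent, tightness, and the tails of any limit. It remains to prove convergence.

*Step 1: comparing two scales.* Let $M_n(\xi,\tau)=M(y^n\xi,y^{\alpha n}\tau)$. Fix $\tau_0,h,\eta>0$. By (2.3) and symmetry, there is $K$ such that
$$M_n(\xi,\tau)>\eta\ \Rightarrow\ \xi\ge-K\tau_+^{1/\alpha},\qquad M_n(\xi,\tau)<1-\eta\ \Rightarrow\ \xi\le K\tau_+^{1/\alpha},\tag{3.5}$$
where $\tau_+=\max(\tau,0)$. Put $\varphi(z)=e^{R(z+h)}$, with $R$ so large that $\varphi(-2h)\le\eta$ and $R^{-1/2}\le\frac12(h/2K)^\alpha$. For $\xi,\xi'\in\mathbb R$ and $\tau,\tau'\in[-1,\tau_0]$, let
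$$\Theta=M_n(\xi,\tau)-M_{n'}(\xi',\tau')-\varphi(\xi-\xi')-R(\tau-\tau')^2-\eta(\tau+1).$$
We claim that $\sup\Theta\le\eta$ for all large $n,n'$. This implies
$$M_n(\xi,\tau_0)\le M_{n'}(\xi+2h,\tau_0)+\eta(\tau_0+3)\quad\text{for all }\xi.$$
So $M_n(\cdot,\tau_0)$ is Cauchy in the Lévy metric, which proves the theorem.

Suppose the claim fails along a sequence $n,n'\to\infty$. Choose points where $\Theta>\eta$ and $\Theta$ is within $y^{-2\max(n,n')}$ of its supremum. At these points
$$M_n-M_{n'}>\eta,\qquad \xi<\xi'-h,\qquad |\tau-\tau'|<R^{-1/2}.$$
By (3.5), $\xi$ and $\xi'$ are bounded and $\max(\tau,\tau')\ge(h/2K)^\alpha$. Thus $\tau,\tau'$ are bounded away from $0$, and both matches are still in progress. The number $P=\varphi'(\xi-\xi')$ lies between positive constants, and $Q=2R(\tau-\tau')$ is bounded.

*Step 2: the next game.* Put
$$u(z)=M_n(\xi+z,\tau-r^n|z|)-M_n(\xi,\tau),\qquad U(w)=y^nu(w/y^n)/P.$$
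Define $v$ and $V$ in the same way from $n',\xi',\tau'$. By (1.1), $\operatorname{Val}(U)=\operatorname{Val}(V)=0$.

Vary $(\xi,\tau)$ and $(\xi',\tau')$ separately in $\Theta$. Near-maximality gives, for $|w|\le y^n$ and $|w|\le y^{n'}$ respectively,
$$\begin{aligned}U(w)&\le w+Cy^{-n}w^2-r^n\frac{Q+2\eta/3}P|w|+o(r^n),\\ V(w)&\ge w-Cy^{-n'}w^2-r^{n'}\frac{Q+\eta/3}P|w|-o(r^{n'}).\end{aligned}\tag{3.6}$$
Moving both points by the same $z$ leaves $\varphi$ unchanged, so $u(z)\le v(z)+o(1)$ uniformly for bounded $z$. For large $|z|$, (3.5) shows that the shifted $M_n$ exceeds the shifted $M_{n'}$ by at most $\eta$, so $u(z)\le v(z)$. Hence $u\le v+o(1)$ uniformly on $\mathbb R$.

*Step 3: the contradiction.* Fix a large integer $J$, and let $k=n-J$ and $k'=n'-J$. Implied constants below do not depend on $J$. Replace $U$ on $I_k$, and $V$ on $I_{k'}$, by the right sides of (3.6) without the $o$-terms. Call the results $\bar U$ and $\bar V$. Lemma 3.2 applies to both uncapped games with $\zeta=O(y^{-J})+o(1)$. Let $\Delta$ and $\Delta'$ be their threshold differences at levels $k$ and $k'$. Dividing (3.4) by $r^n$ and $r^{n'}$ gives
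$$\begin{aligned}0&\le-\Lambda_1\frac{Q+2\eta/3}P-\frac\mu2r^{-J}\Delta+O((ry)^{-J})+o(1),\\ 0&\ge-\Lambda_1\frac{Q+\eta/3}P-\frac\mu2r^{-J}\Delta'-O((ry)^{-J})-o(1).\end{aligned}\tag{3.7}$$

By Step 2, $y^{-k}\bar U(y^kw)\le y^{-k'}\bar V(y^{k'}w)+O(y^{-J})+o(1)$ for all $|w|\ge\omega_0$. The values at stakes $y^k$ and $y^{k'}$, divided by the stakes, therefore obey the same inequality. By (3.1),
$$y^{-k}A_k(\tfrac12)=-m+\frac{m+x}{2d_k^A}+O(\zeta),\qquad y^{-k}B_k(\tfrac12)=m-\frac{m+x}{2d_k^B}+O(\zeta).$$
It follows that $\Delta\ge\Delta'-O(y^{-J})-o(1)$. Subtracting the lines of (3.7) yields
$$\frac{\Lambda_1\eta}{3P}\le O((ry)^{-J})+o(1).$$
Since $ry>1$, this is false for large $J$. $\square$

## 4. MATCHES OF FINITE GAMES

### 4.1. Linearizing the money game

Fix a fair, settled finite game. Let $Z$ be the set of pairs (position, owner of the cube) that can arise just after an acceptance. Let $S$ consist of the base scores and $\pm x$.

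Given $v\in\mathbb R^Z$ and $u\in\mathbb R^S$, stop the game at its next acceptance. Pay $yv(z)$ if it stops at $z$, and $u(\omega)$ if it ends earlier with score $\omega$. Let $H(v,u)\in\mathbb R^Z$ be the values of this game from the states of $Z$, and $H_0(v,u)$ its value from the opening.

For a utility $U$, let $v_j$ be the values at stake $y^j$ in the $k$-capped game, divided by $y^j$. Put $\iota(\omega)=\omega$ and $e_j(\omega)=y^{-j}U(y^j\omega)-\omega$. Then
$$v_j=H(v_{j+1},\iota+e_j)\quad(1\le j<k),\tag{4.1}$$
and $\operatorname{Val}_k(U)=H_0(v_1,\iota+e_0)$.

A finite game of perfect information that always ends with probability one has optimal pure stationary strategies [Co]. So each coordinate of $H$ and $H_0$ is a min–max of finitely many linear forms with nonnegative coefficients. Let $v^*$ be the limit of the money values. Then $H(v^*,\iota)=v^*$, and $H_0(v^*,\iota)=0$ by fairness. For small $(\delta,e)$ we therefore have exactly
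$$H(v^*+\delta,\iota+e)=v^*+H'(\delta,e),\qquad H_0(v^*+\delta,\iota+e)=H_0'(\delta,e),\tag{4.2}$$
where $H'$ and $H_0'$ are monotone, Lipschitz and positively homogeneous. They need not be linear, since optimal moves may tie. Write $L=H'(\cdot,0)$, $L_0=H_0'(\cdot,0)$ and $\delta_j=v_j-v^*$. We use the maximum norm. The next lemma is proved in Appendix A.

**Lemma 4.1.** *There are $\lambda_0>1$, $n_0$ and $C$ with the following property. Let (4.1) hold with any $v_k$, and with all $\|e_j\|$ below a small constant. Then for $1\le j\le k-n_0$, the pair $(\delta_j,e_{j-1})$ is in the range of (4.2), and*
$$\|\delta_j\|\le C\Big(\lambda_0^{j-k}+\sum_{i=j}^{k-1}\lambda_0^{j-i}\|e_i\|\Big).\tag{4.3}$$
*Under the hypothesis of Theorem 1.3(2), one may take $\lambda_0>y$.*

### 4.2. The lead exponent

*Proof of Theorem 1.3(1).* Take $\theta$ small enough that Lemma 4.1 applies to $u_{k,0}$. For $\lambda>0$ define an increasing sequence in $\mathbb R^Z$ by
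$$f^0=0,\qquad f^{n+1}=\mathbf 1+\lambda L(f^n).$$
Call $\lambda$ *tame* if $L_0(f^n)$ is bounded. Any number below a tame one is tame. Let $\lambda_*$ be the supremum of the tame numbers.

*Tame $\lambda$.* Suppose $\|e_j\|\le C\lambda^{j-k}$ and Lemma 4.1 applies. Then $\delta_j\le L(\delta_{j+1})+C'\lambda^{j-k}\mathbf 1$ for $j<k-n_0$. Downward induction gives
$$\delta_j\le C''\lambda^{j-k}f^{k-n_0-j+1},$$
so $\operatorname{Val}_k(U)\le O(\lambda^{-k})$. Taking $U(w)=w$ shows $g_k=O(\lambda^{-k})$. If also $\lambda\le y$, we may take $U=u_{k,0}$, and (2.2) gives $\pi_k=O(\lambda^{-k})$.

*Other $\lambda$.* Fix $0<t<t'<\min(1,1/\lambda)$. Let $Z_1$ be the set of coordinates where $f^n\to\infty$. Let $h$ equal $f^n$ on $Z_1$ and $0$ elsewhere. Since $f^n-h$ stays bounded,
$$f^n\le f^{n+1}\le\lambda L(h)+C\mathbf 1.$$
For a sufficiently large fixed $n$, this gives $L(h)\ge t'h$. We also get $L_0(h)>0$, because $\lambda$ is not tame.

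Consider the $k$-capped game with $U=w-c|w|$ and $0\le c\le c_0t^k$. A capped Player B never lets the stake reach $y^{k+2}$. So $v_k$ dominates the vector obtained by running (4.1) down from *any* vector at *any* level $k'\ge k+2$. Letting $k'\to\infty$ in (4.3) shows that $\delta_j\ge-Cc\mathbf 1$ for $j\le k$. Starting instead from $v^*+\eta h$ at level $k+2$, with $\eta$ small and fixed, gives $\delta_k\ge\eta t'^2h-Cc\mathbf 1$.

If $c_0$ is small, then $\delta_j\ge\eta t^{k+2-j}h$ on $Z_1$ for all $j\le k$. Indeed, this holds at level $k$. If it holds at level $j+1$, then $\delta_{j+1}\ge\eta t^{k+1-j}h-Cc\mathbf 1$ on all of $Z$. Hence
$$\delta_j\ge\eta t^{k+1-j}t'h-C'c\mathbf 1,$$
and on $Z_1$ the margin $t'-t$ absorbs the last term. Finally,
$$\operatorname{Val}_k(w-c|w|)\ge\eta t^{k+1}L_0(h)-C'c\ge c't^k.$$
Thus both $g_k$ and $\pi_k$ are at least a constant times $t^k$.

*Conclusion.* By (4.3), $g_k=O(\lambda_0^{-k})$, so the lower bound forces $\lambda_*\ge\lambda_0>1$. The two bounds give $g_k^{1/k}\to\rho=1/\lambda_*$. With (2.2) they also give $\pi_k^{1/k}\to\max(\rho,1/y)$. Now apply Corollary 2.4. $\square$

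### 4.3. The Gaussian law

*Proof of Theorem 1.3(2).* Fix $t\in\mathbb R$ and let $U=w+\gamma(w^2-t|w|)$. Let $\gamma\to0$ and $k\to\infty$ with $\gamma y^k\to0$ and $\lambda_0^{-k}=o(|\gamma|)$. We show that $\operatorname{Val}_k(U)/\gamma$ has a limit $\Lambda(t)$, the same for both signs of $\gamma$.

Here $e_j=\gamma y^jp_j$, where $p_j(\omega)=\omega^2-ty^{-j}|\omega|$. Choose $j_0\ge1$ so that $p_j\ge p_*:=\omega_0^2/2$ for $j\ge j_0$. First let $\gamma>0$. By (4.3), every sequence has a subsequence along which each $\delta_j/(\gamma y^j)$ converges. The limits form a bounded sequence $(f_j)$ with
$$f_j=H'(yf_{j+1},p_j)\qquad(j\ge1),\tag{4.4}$$
and $\operatorname{Val}_k(U)/\gamma\to H_0'(yf_1,p_0)$. Moreover $f_j\ge0$ for $j\ge j_0$. This is because $U(w)\ge w$ at those stakes, while for the utility $w$ itself (4.3) gives $\delta_j=o(\gamma)$. If $\gamma<0$, the same statements hold after permuting coordinates by the symmetry of the game, since $p_j$ is even.

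It therefore suffices to show that (4.4) has only one bounded solution that is nonnegative for $j\ge j_0$. Choose $n_1$ so that, from any position and under any strategies, play ends within $n_1$ moves with probability at least $1/2$. Raising all payoffs at $n_1+1$ consecutive stakes by $\eta$ then raises the value at the lowest stake by at least $\eta/2$. By (4.2) and homogeneity, the same holds for the map $f_j=K_j(f_{j+n_1+1};p)$ obtained by composing $n_1+1$ steps of (4.4). In particular $f_j\ge p_*/2$ for $j\ge j_0$.

Given two such solutions, let $\kappa$ be the supremum of $f_j(z)/f_j'(z)$ over $j\ge j_0$ and $z\in Z$. If $\kappa>1$, then
$$f_j\le\kappa K_j(f'_{j+n_1+1};p/\kappa)\le\kappa f_j'-(\kappa-1)p_*/2.$$
Since $f'$ is bounded, this contradicts the definition of $\kappa$. By symmetry $f_j=f_j'$ for $j\ge j_0$, and then for all $j$.

The function $\Lambda$ decreases at rate at least $\omega_0$, and $\Lambda(\omega_0)\ge0$ because $g_k\ge0$. So there is $\sigma^2\ge\omega_0$ with $\Lambda(t)>0$ for $t<\sigma^2$ and $\Lambda(t)<0$ for $t>\sigma^2$. Take $\ell=\sqrt N$, $\gamma=c_1/\sqrt N$ and $t=c_2/c_1$. A suitable $k$ exists because $\lambda_0>y$. Then (2.1) holds with $\nu=0$, and Proposition 2.1 together with fairness proves the theorem. $\square$

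### 4.4. The sudden-death game

*Proof of Theorem 1.4.* Let $s_n$ be the money value to the player on turn who owns the cube with $n$ proposals left. Each of that player's turns presents the same decision, so it is optimal to propose either at once or never. Thus
$$s_0=\frac q{2-q},\qquad s_{n+1}=\max\big\{s_0,\ \min\{1,\ 2q-2(1-q)s_n\}\big\}.$$

Let $1/2<q<3/4$. This recursion is a contraction with fixed point $s_*=2q/(3-2q)\in(s_0,1)$, so the game is settled. Only $s_*$ maps to $s_*$, so $|s_{n+1}-s_n|\asymp(2-2q)^n$. In the $k$-capped game with $k$ large, an opening proposal is worth $s_k$ to one player and $s_{k+1}$ to the other. Each should propose at once, since waiting is then worth only $q-(1-q)s_*+o(1)=s_*/2+o(1)$. Hence $g_k=|s_{k+1}-s_k|/2$. Theorem 1.3(1) applies with $\rho=2-2q$.

Let $q<1/2$, and consider the $k$-capped game with utility $w-c|w|$. Per unit stake, let $h_A$ and $h_B$ be Player A's values without a cube when A, respectively B, is on turn. Put
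$$h=\min(1-c,\,2h_A),\qquad h'=-q(1+c)+(1-q)h.$$
At $c=0$ we have $h_B=-s_0$, $h=2s_0$ and $h'=-qs_0$. So for some $c>0$,
$$2h'>h_B,\qquad h+\min(h',2h')>0.$$

Let Player A always accept and always propose. We claim this secures $h_B$ per unit stake whenever Player B is on turn and owns the cube. That is clear where B is capped. If it holds at four times the current stake, a proposal by B leaves A at least $2h'>h_B$, so it holds at the current stake too.

From the opening, A therefore secures $\frac12(h+\min(h',2h'))>0$. Hence $\pi_k\ge c$ for all $k$, and we may assume $c\le1/2$. Proposition 2.2 with $y^k\asymp T$ bounds $M(-cT/2,T)$ away from $0$. $\square$

## 5. CONCLUDING REMARKS; LIMITATIONS AND FUTURE WORK

In the games of Theorems 1.2 and 1.3, the advantage of the last double vanishes in the limit for money play, yet it governs long matches. The transition occurs when it decays at the rate $1/y$.

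Our results have some limitations.

- We do not impose the Crawford rule, which suspends the cube for one game near the end of a match.
- Propositions 2.1 and 2.2 apply to actual backgammon, but we do not know its numbers $\pi_k$, and it may not be settled. Infinite expectations are already discussed in [KS]. Players, including Bob Floyd and Douglas Zare, have described positions in which redoubling appears to continue indefinitely. The sudden-death game with $q<1/2$ is modeled on these.

Several questions remain.

- We prove limits for equities, not for the exact thresholds at a given score. In the fair game of Theorem 1.1, formally inserting the limit into (3.2) suggests that Player A should first double at about $\frac45+\frac{7D}{75T}$. A proof would need a local limit theorem.
- By construction $\Psi_{y^\alpha\tau}=\Psi_\tau$. We do not know whether $\Psi_\tau$ actually varies with $\tau$.
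- Does every fair finite game, settled or not, have a lead exponent?

## APPENDIX A. PROOFS OF AUXILIARY RESULTS

*Proof of Lemma 2.3.* Choose $p_0\in(0,1)$ with $2\Omega p_0-(1-p_0)\omega_0/2=-\omega_0/4$. Take $\theta_1\ge\max(1,12\theta,4/\omega_0)$ so large that
$$e^{\theta_1\omega_0/2}\ge K:=(1+2\Omega\theta_1)/p_0.$$

First we show $V\ge1+\gamma_1u_{k,c}$ on $I_k$. The right side is at most $K$. Let $t=\gamma_1(w-c|w|)$, so that $|t|\ge\gamma_1|w|/2$. Since $\theta\Omega\le1/6$ and $\theta_1\ge12\theta$,
$$e^t-1-t\ge\tfrac13\min(t^2,|t|)\ge\gamma_1\theta y^{-k}w^2,$$
as required.

Now stop both the capped and the uncapped game when the stake first reaches $y^k$. Until then their rules agree. Let $p$ be the value, from the position reached, of the cubeless game in which Player A maximizes the probability of winning.

In the capped game, Player B can play that game optimally, always accept and never propose. So the continuation value of $1+\gamma_1u_{k,c}$ is at most
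$$1+\theta_1\big(2\Omega p-(1-p)\omega_0/2\big).$$
This is at most $0$ if $p\le p_0$, and at most $p_0K$ in any case. In the uncapped game, the same kind of strategy for Player A secures $\mathbb EV\ge pK$.

So at every stopping position, and at every earlier ending, Player A secures at least as much for $V$ in the uncapped game as for $1+\gamma_1u_{k,c}$ in the capped game. The latter game has value $1+\gamma_1\operatorname{Val}_k(u_{k,c})\ge1$. $\square$

*Proof of Lemma 3.1.* Let $\ell_j(p)=pE_j^++(1-p)E_j^-$. The owner of the cube may decline to use it, so $B_j\le\ell_j\le A_j$. By optimal stopping for Brownian motion, $A_j$ is the least concave function above both $\min(U(xy^j),B_{j+1})$ and the endpoint values $E_j^\pm$. Likewise $B_j$ is a greatest convex minorant, or equals $\ell_j$ where Player B is capped.

Fix $j\le k$. If Player A always accepts and never proposes, we get
$$pE_{j+1}^++(1-p)E_{j+2}^-\le B_{j+1}(p)\le\ell_{j+1}(p).$$
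So the convex function $B_{j+1}$ crosses the level $U(xy^j)$ at a unique $p^*\in(0,1)$, and $p^*\ge d_1-O(\zeta)$. Also $B_{j+1}(0)<E_j^-$. Hence $A_j$ is the least concave function above the three points
$$(0,E_j^-),\qquad(p^*,U(xy^j)),\qquad\big(1,\max(E_j^+,U(xy^j))\big).$$
This proves (3.1) and the stated range, with
$$d_j^A=\min\left\{p^*,\ \frac{U(xy^j)-E_j^-}{E_j^+-E_j^-}\right\},$$
since the second entry is $d_0+O(\zeta)$. Player B is treated symmetrically. In the capped game, $B_k=\ell_k$ and $B_{k+1}=\ell_{k+1}$. So (3.1) holds there with $d_k^B=d_0+O(\zeta)$ and $d_k^A=d_1+O(\zeta)$.

For $j<k$, formula (3.1) for $B_{j+1}$ gives $p^*=1-r_j^Ad_{j+1}^B\le d_2+O(\zeta)$. Since $d_2<d_0$, the minimum above equals $p^*$. This proves (3.2).

Finally, consider the opening, when either player may propose. For small $\zeta$ and $\epsilon$ we have $1-d_0^B<1/2+\epsilon<d_0^A$. Let $v$ be linear from $(1-d_0^B,U(-x))$ to $(d_0^A,U(x))$, and equal to $A_0$ on $[d_0^A,1]$.

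Since $A_0(1-d_0^B)\ge B_0(1-d_0^B)=U(-x)$, the function $v$ is concave. Since $B_1$ is convex and $B_1(1-d_0^B)\le A_1(1-d_0^B)=U(-x)$, the function $v$ dominates Player A's payoff $\min(U(x),B_1)$ from proposing. It also dominates the endpoint payoff $E_0^+$. So by proposing at the first visit to $1-d_0^B$, Player B holds the value to $v(1/2+\epsilon)$. Symmetrically, Player A secures this amount, which is (3.3). $\square$

*Proof of Lemma 4.1.* Write $H$ for $H(\cdot,\iota)$. Let $v^{(0)}$ be the cubeless values, so that $v^{(n)}=H^n(v^{(0)})$ are the values with $n$ proposals left.

For any $v$, we have $H(v)\ge v^{(0)}$ in coordinates where Player A owns the cube, and $H(v)\le v^{(0)}$ where Player B does. Each of these two groups of coordinates of $H(v)$ depends only on the other group of $v$. So $H^{n+1}(v)$ and $v^{(n)}$ satisfy the same inequalities for even $n$, and the reverse ones for odd $n$. It follows that each coordinate of $H^{n+2}(v)$ lies between those of $v^{(n)}$ and $v^{(n+1)}$. Thus $H^n\to v^*$ uniformly on $\mathbb R^Z$, at the rate at which the money values converge.

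By this and continuity, the orbit of $v^*+\delta$ stays in the range of (4.2) when $\delta$ is small. There it equals $v^*+L^n(\delta)$. By homogeneity, there are $n$ and $\lambda_0>1$ with
$$\|L^n(\delta)\|\le\lambda_0^{-n}\|\delta\|\quad\text{for all }\delta.$$
If the rate is $O(\rho_1^n)$, any $\lambda_0<1/\rho_1$ works for large $n$.

Choose $n_0$ so that the image of $H^{n_0}$ lies well inside the range of (4.2). Since $H$ is Lipschitz in both arguments, this remains true after perturbing each of the $n_0$ steps by a small $e_j$. This gives the first assertion. For $j+n\le k-n_0$, Lipschitz continuity now gives
$$\|\delta_j\|\le\lambda_0^{-n}\|\delta_{j+n}\|+C\max_{j\le i<j+n}\|e_i\|.$$
Iterating proves (4.3). $\square$
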